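\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{A short proof that the probability mass function of the Poisson distribution of order $k$ decreases for $n\ge k$ at small rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poisson distribution of order $k$ is the compound Poisson distribution in which jumps of each size $1,\dots,k$ occur at a common rate $\lambda$.
Mane showed that, for fixed $k\ge2$ and small enough $\lambda>0$, its probability mass function (pmf) is strictly decreasing for $n\ge k$.
We prove this in a few lines by differentiating with respect to $\lambda$.
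The proof applies for $0<\lambda\le1/k$, which contains the range stated by Mane.
With some extra work, the same method gives the exact range:
for $k\ge2$, the pmf is strictly decreasing for $n\ge k$ if and only if its value at $k+1$ exceeds its value at $k+2$.
This condition holds whenever $0<\lambda\le9/(4k-1)$.
These last two statements confirm conjectures of Mane.
\end{abstract}

\end{frontmatter}

\section{\label{sec:intro}Introduction}
Let $N_1,\dots,N_k$ be independent Poisson variables, each with mean $\lambda$.
The sum $N_1+2N_2+\dots+kN_k$ has a compound Poisson distribution \cite{Adelson1966}, which was given the following name in \cite{PGP1983}.
\begin{definition}
For an integer $k\ge1$ and a real number $\lambda>0$, the Poisson distribution of order $k$ has the probability mass function (pmf)
\begin{equation}
\label{eq:pmf}
f_k(n;\lambda)=e^{-k\lambda}\sum_{n_1+2n_2+\dots+kn_k=n}\frac{\lambda^{n_1+\dots+n_k}}{n_1!\cdots n_k!}\,,\qquad n=0,1,2,\dots,
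\end{equation}
where the $n_i$ run over the nonnegative integers.
\end{definition}
\noindent
Fix $k\ge2$.
Kwon and Philippou showed that the pmf rises strictly from $n=1$ to $n=k$, whatever the value of $\lambda$ (Lemma 1 in \cite{KwonPhilippou}).
The main theorem of Mane's paper \cite{ManeProofs} (Props.~4.1 and 4.2 there) states that it falls strictly from $n=k$ onward, provided that
\begin{equation}
\label{eq:Mane_range}
0<\lambda\le\min\bigl\{t_k,\;k!/(2k)^k\bigr\}\,,
\end{equation}
where $t_k$ is the positive solution of $e^{k\lambda}f_k(k;\lambda)=2$.

The proof in \cite{ManeProofs} has three parts.
A recurrence in $n$ shows that a decreasing run of $k+1$ terms can be prolonged.
The decrease from $n=k+1$ to $n=2k$ is read off from the coefficients of $\lambda^2$, with an informal estimate of the higher powers supplying the constant $k!/(2k)^k$.
The decrease from $n=k$ to $n=k+1$ is a separate proposition, which rests on the lemma of Kwon and Philippou.
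The simplest earlier version known to us is in the sequel \cite{ManeConvexity} (eqs.~(4.5)--(4.7) there).
It derives the second part from a combinatorial formula of Kostadinova and Minkova \cite{KostadinovaMinkova2013}, without an explicit range for $\lambda$, and retains the other two parts.

Our main purpose is to replace all three parts by one observation:
if a term of the pmf is smaller than all earlier terms, for every rate up to a given bound, then the next term has the same property.
Only the term at $n=k+1$ then has to be estimated, and this takes one line.
The result is Theorem \ref{thm:main}, valid for $0<\lambda\le1/k$.

The observation comes from the Kolmogorov forward equations of the Poisson process of order $k$.
These are known (see \cite{KostadinovaMinkova2013}, or eqs.~(13)--(14) in \cite{KLS}), and we derive the form we need.
The generating function of the differences of the pmf was used earlier by Georghiou, Philippou and Saghafi \cite{GPS}, who differentiated it in the generating variable rather than in $\lambda$.
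The plan of an induction on $n$ is Mane's.
None of our proofs depends on a cited result.

As a supplement, we find all $\lambda$ for which the pmf decreases strictly for $n\ge k$.
This proves Conjectures 4.3 and 5.1 in \cite{ManeConvexity}, for which we know of no earlier proof.
The conditional result on the mode in \cite{ManeProofs} is a separate question and is not treated here.

Sec.~\ref{sec:notation} fixes the notation and derives the identity on which everything rests.
Sec.~\ref{sec:pmf} proves the main theorem.
Sec.~\ref{sec:optimal}, which is not needed for that proof, determines the optimal bound on $\lambda$.
Sec.~\ref{sec:conc} is a summary.

\section{\label{sec:notation}Basic notation and definitions}
Throughout, $k\ge2$ is fixed.
As in \cite{ManeProofs}, we write $p_n=p_n(\lambda)=e^{k\lambda}f_k(n;\lambda)$; the scaling does not affect monotonicity in $n$.
Multiplying the series for $e^{\lambda z},\dots,e^{\lambda z^k}$ and comparing with eq.~\eqref{eq:pmf} gives the usual generating function
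\begin{equation}
\label{eq:gf}
H=\sum_{n\ge0}p_nz^n=\exp\bigl(\lambda(z+\dots+z^k)\bigr)\,.
\end{equation}
Expanding the right side in powers of $\lambda$ shows that
\begin{equation}
\label{eq:comp}
p_n=\sum_{m=0}^{n}c_m(n)\,\frac{\lambda^m}{m!}\,,
\end{equation}
where $c_m(n)$ counts the ordered $m$-tuples from $\{1,\dots,k\}$ with sum $n$.
Two facts are immediate.
\begin{enumerate}
\item
We have $p_0=1$, and $p_n(0)=0$ for $n\ge1$.
\item
For $1\le n\le k$ and $\lambda>0$ we have $p_n\ge p_1=\lambda$, because $c_1(n)=1$.
\end{enumerate}
Differentiating eq.~\eqref{eq:gf} in $\lambda$ gives $(1-z)\,\partial H/\partial\lambda=(z-z^{k+1})H$.
For $n\ge k$, the coefficient of $z^{n+1}$ in this equation reads $p_{n+1}'-p_n'=p_n-p_{n-k}$.
Integrating from $0$, we obtain
\begin{equation}
\label{eq:key}
p_n(\lambda)-p_{n+1}(\lambda)=\int_0^\lambda\bigl(p_{n-k}(t)-p_n(t)\bigr)\,dt\,,\qquad n\ge k\,.
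\end{equation}

\section{\label{sec:pmf}Probability mass function}
\begin{theorem}
\label{thm:main}
For fixed $k\ge2$ and $0<\lambda\le1/k$, we have $p_k>p_{k+1}>p_{k+2}>\cdots$.
\end{theorem}
\begin{proof}
It suffices to prove, by induction on $n\ge k+1$, that
\begin{equation}
\label{eq:record}
p_n<\min(p_0,\dots,p_{n-1})\qquad\text{for all }\lambda\in(0,1/k]\,.
\end{equation}

{\em Induction step.}
If eq.~\eqref{eq:record} holds for $n$, the integrand in eq.~\eqref{eq:key} is positive for $0<t\le1/k$.
Hence $p_{n+1}<p_n$ on $(0,1/k]$, and eq.~\eqref{eq:record} holds for $n+1$.

{\em Starting value $n=k+1$.}
A tuple from $\{1,\dots,k\}$ with sum $k+1$ has $m\ge2$ entries.
Its last entry is determined by the others, so $c_m(k+1)\le k^{m-1}$.
Therefore
\[
p_{k+1}\le\lambda\sum_{m\ge2}\frac{(k\lambda)^{m-1}}{m!}\le(e-2)\lambda<\lambda=\min(p_0,\dots,p_k)\,.\qedhere
\]
\end{proof}
\begin{remark}
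Since $k!\le k^{k-1}$, the upper limit in eq.~\eqref{eq:Mane_range} is at most $2^{-k}/k$.
Theorem \ref{thm:main} thus contains the main theorem of \cite{ManeProofs}, including its explicit range, and enlarges that range by a factor of at least $2^k$.
\end{remark}

\section{\label{sec:optimal}Optimal bound for $\lambda$}
Numerical work led Mane to propose that strict decrease first fails when $p_{k+1}=p_{k+2}$
(Remark 4.4 in \cite{ManeProofs} and Conjecture 4.3 in \cite{ManeConvexity}).
We deduce this from eq.~\eqref{eq:key} as well.

\subsection{Inequalities for $p_k$, $p_{k+1}$ and $p_{k+2}$}
For $j\ge1$ define
\begin{equation}
F_j(\lambda)=\sum_{i=0}^{j}\binom{j}{i}\frac{\lambda^i}{(i+2)!}\,.
\end{equation}
On $[0,\infty)$ the polynomial $F_k$ increases strictly from $\frac12$ to $\infty$.
Let $\lambda_k^*$ be the unique positive solution of $F_k(\lambda)=1$.
Since $F_k(\lambda)>\frac12+k\lambda/6$ for $\lambda>0$, we have
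\begin{equation}
\label{eq:upper}
\lambda_k^*<3/k\,.
\end{equation}
\begin{lemma}
\label{lem:first}
Fix $k\ge2$ and $\lambda>0$.
The difference $p_{k+1}-p_{k+2}$ has the same sign (positive, zero or negative) as $\lambda_k^*-\lambda$.
If $\lambda\le\lambda_k^*$, then $p_k>p_{k+1}$.
\end{lemma}
\begin{proof}
There are $\binom{n-1}{m-1}$ ordered $m$-tuples of positive integers with sum $n$.
For $n\le k+1$, the only such tuple with an entry above $k$ is the $1$-tuple $(k+1)$.
Hence eq.~\eqref{eq:comp} gives
\[
\int_0^\lambda p_k(t)\,dt=\lambda^2F_{k-1}(\lambda)\,,\qquad
\int_0^\lambda p_{k+1}(t)\,dt=\lambda^2\bigl(F_k(\lambda)-\tfrac12\bigr)\,.
\]
Substituting in eq.~\eqref{eq:key}, with $p_0(t)=1$ and $p_1(t)=t$, we find
\begin{equation}
p_k-p_{k+1}=\lambda\bigl(1-\lambda F_{k-1}(\lambda)\bigr)\,,\qquad
p_{k+1}-p_{k+2}=\lambda^2\bigl(1-F_k(\lambda)\bigr)\,.
\end{equation}
The second formula proves the statement about the sign.
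It remains to check that $\lambda F_{k-1}(\lambda)<1$ for $\lambda\le\lambda_k^*$.
If $k\ge3$, then $\lambda<1$ by eq.~\eqref{eq:upper}, and $F_{k-1}(\lambda)\le F_k(\lambda)\le1$.
If $k=2$, then $\lambda<\frac43$ because $F_2(\frac43)=\frac{55}{54}$, and so $\lambda F_1(\lambda)<\frac43F_1(\frac43)=\frac{26}{27}$.
\end{proof}

\subsection{Necessary and sufficient condition}
\begin{theorem}
\label{thm:sharp}
For fixed $k\ge2$ and $\lambda>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $p_n>p_{n+1}$ for all $n\ge k$;
\item[(b)] $p_{k+1}>p_{k+2}$;
\item[(c)] $\lambda<\lambda_k^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{lem:first}.
The same lemma gives $p_k>p_{k+1}>p_{k+2}$ on the interval $I=(0,\lambda_k^*)$.
Let $n\ge k+2$, assume that $p_k>\dots>p_n$ on $I$, and take $\lambda\in I$.

If $n\ge2k$, then $k\le n-k<n$, so the integrand in eq.~\eqref{eq:key} is positive on $I$.
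If $n<2k$, then $p_{n-k}\ge p_1$ and $p_n<p_{k+1}$ on $I$, so two applications of eq.~\eqref{eq:key} give
\[
p_n-p_{n+1}>\int_0^\lambda\bigl(p_1(t)-p_{k+1}(t)\bigr)\,dt=p_{k+1}-p_{k+2}>0\,.
\]
In both cases $p_n>p_{n+1}$ on $I$.
By induction, (c) implies (a).
\end{proof}

\subsection{Lower bound for $\lambda_k^*$}
The constant in the next statement was found numerically by Mane (Conjecture 5.1 in \cite{ManeConvexity}).
\begin{proposition}
\label{prop:lower}
For all $k\ge2$ we have $\lambda_k^*>9/(4k-1)$.
Hence $p_n>p_{n+1}$ for all $n\ge k$ whenever $0<\lambda\le9/(4k-1)$.
\end{proposition}
\begin{proof}
Put $v=1/(4k-1)$, so that $0<v\le\frac17$.
We must show that $F_k(9v)<1$.
Since $9v(k-j)=\frac94\bigl(1-(4j-1)v\bigr)$, we can write $F_k(9v)=\sum_{i\ge0}a_ib_i$, where
\[
a_i=\frac{(9/4)^i}{i!\,(i+2)!}\,,\qquad b_i=\prod_{j=0}^{i-1}\bigl(1-(4j-1)v\bigr)\,.
\]
Here $0<b_2=(1+v)(1-3v)<1$, the factors with $2\le j<k$ lie in $(0,1)$, and the factor with $j=k$ is zero.
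Thus $0\le b_i<1$ for $i\ge2$.

For $i=0,\dots,4$, the numbers $5120\,a_i$ are $2560$, $1920$, $540$, $81$ and $243/32<8$.
For $i\ge4$ we have $a_{i+1}/a_i\le9/140<1/9$, so $5120\sum_{i\ge4}a_ib_i<9$.
Consequently
\[
\begin{split}
5120\,F_k(9v)&<2560+1920(1+v)+540(1+v)(1-3v)\\
&\qquad+81(1+v)(1-3v)(1-7v)+9\\
&=5110+111v-729v^2+1701v^3\\
&\le5110+111v-486v^2\\
&\le5110+111^2/1944<5120\,.
\end{split}
\]
The last assertion of the proposition follows from Theorem \ref{thm:sharp}.
\end{proof}
\begin{remark}
Because $2/(k+1)<9/(4k-1)$, the bound $2/(k+1)$ observed numerically in Remark 4.3 of \cite{ManeProofs} is sufficient for every $k\ge2$.
By eq.~\eqref{eq:upper}, the simple bound $1/k$ of Theorem \ref{thm:main} is already within a factor of $3$ of the optimum.
\end{remark}

\section{\label{sec:conc}Conclusion}
For $n\ge k$, the derivative of $p_n-p_{n+1}$ with respect to $\lambda$ is $p_{n-k}-p_n$.
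In Sec.~\ref{sec:pmf}, this identity and the single estimate $p_{k+1}<\lambda$ showed that the pmf decreases strictly for $n\ge k$ when $k\ge2$ and $0<\lambda\le1/k$.
In Sec.~\ref{sec:optimal}, the same identity showed that the exact range is $0<\lambda<\lambda_k^*$,
where $\lambda_k^*$ is the positive solution of $p_{k+1}=p_{k+2}$ and satisfies $9/(4k-1)<\lambda_k^*<3/k$.

\begin{thebibliography}{99}
\bibitem{Adelson1966}
R.M.~Adelson, ``Compound Poisson Distributions''
{\it Operational Research Quarterly {\bf 17}, 73--75 (1966).}
\bibitem{PGP1983}
A.N.~Philippou, C.~Georghiou and G.N.~Philippou, ``A generalized geometric distribution and some of its properties''
{\it Statistics and Probability Letters {\bf 1}, 171--175 (1983).}
\bibitem{KwonPhilippou}
Y.~Kwon and A.N.~Philippou, ``The Modes of the Poisson Distribution of Order 3 and 4''
{\it Entropy {\bf 25}, 699 (2023).}
\bibitem{ManeProofs}
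S.R.~Mane, ``Analytical proofs for the properties of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2310.00827 [math.PR] (2023).}
\bibitem{ManeConvexity}
S.R.~Mane, ``Convexity and monotonicity of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2310.05671 [math.PR] (2023).}
\bibitem{KostadinovaMinkova2013}
K.Y.~Kostadinova and L.D.~Minkova, ``On the Poisson process of order $k$''
{\it Pliska Stud. Math. Bulgar. {\bf 22}, 117--128 (2013).}
\bibitem{KLS}
T.~Kadankova, N.~Leonenko and E.~Scalas, ``Fractional non-homogeneous Poisson and P\'olya-Aeppli processes of order $k$ and beyond''
{\it arXiv:2008.09421 (2020).}
\bibitem{GPS}
C.~Georghiou, A.N.~Philippou and A.~Saghafi, ``On the Modes of the Poisson Distribution of Order $k$''
{\it Fibonacci Quarterly {\bf 51}, 44--48 (2013).}
\end{thebibliography}

\end{document}
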